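# Diffusion Limits of Metropolis-within-Gibbs Samplers for Nonlinear Inverse Problems with Function-Valued Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical inverse problems, the amplitude, anisotropy and correlation length of a Gaussian prior may themselves be unknown functions. We determine how the centred Metropolis-within-Gibbs sampler behaves in this setting when the mesh is refined and the data are fixed. The forward model may be nonlinear, and there may be infinitely many hyperparameters. We assume a consistent discretization, a compactly supported product hyper-prior, and uniformly comparable prior covariances with a nondegenerate limiting symbol. The hyperparameters in that symbol are drawn exactly from their conditional distribution. The other updates must be positive operators with uniform spectral gaps, and the model parameter is updated by an independence or Crank–Nicolson type step, such as randomize-then-optimize (RTO) with bounded weights. On a mesh with $n$ nodes, we prove that $\lfloor n\tau\rfloor$ sweeps converge in $L^2$ operator norm to a Langevin semigroup on the space of prior symbols. Its metric is the Fisher information per node, and the inner sampler enters only through a scalar factor. This gives exact leading constants for relaxation and autocorrelation times. It also gives a mechanism for the two-stage autocorrelation that Bardsley and Cui observed for RTO-within-Gibbs and left unexplained.

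## 1. Introduction

The Bayesian solution of an inverse problem depends on a prior whose features are seldom known in advance. A hierarchical model estimates these features together with the model parameter $u$. For heterogeneous media they should vary in space, so the hyperparameters become functions [12, 21].

The most direct sampler for such a model alternates between $u$ and the hyperparameters. It can reuse methods built for a fixed prior, such as preconditioned Crank–Nicolson (pCN) [9, 14] or RTO [5, 6]. Its weakness is also known. A continuum Gaussian field determines some of its hyperparameters, so the sampler becomes reducible in the limit [8, 20]. For linear problems with one unknown precision $\delta$, Agapiou, Bardsley, Papaspiliopoulos and Stuart [1] showed that one step of the $\delta$-chain has mean and variance of order $1/n$.

Bardsley and Cui [4] introduced RTO-within-Gibbs for nonlinear problems, with a precision $\delta$, a correlation parameter $\gamma$ and a likelihood parameter $\lambda$. They expected the same slowdown and confirmed it numerically. In their tomography example, the autocorrelation of $\gamma$ fell quickly at first and then decayed on a time scale that grew with $n$. They left the cause open, and they named non-stationary priors as a direction for further work.

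In this work we identify the limiting dynamics of such samplers, with function-valued hyperparameters allowed. The data are fixed and the hyperparameters range over a compact set. The conditions on the prior, the discretization and the updates are Assumptions 2.2, 2.3 and 3.1. Under them, Theorem 4.1 shows the following.

* The hyperparameters $\eta$ that enter the high-frequency symbol of the prior move on the time scale $n$. They follow a Riemannian Langevin diffusion, which may be infinite-dimensional. Everything else equilibrates given $\eta$ on a time scale independent of $n$.
* The update of $u$ enters only through $(1-\rho^2)a(\eta)$. Here $a$ is its acceptance probability and $\rho$ is the autoregressive coefficient of its proposal, which is zero for RTO.
* The convergence holds in operator norm. The relaxation time is therefore asymptotic to $n/\omega$, where $\omega>0$ is the spectral gap of the diffusion.
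* The autocorrelation of a continuous quantity of polynomial growth drops to the fraction of its posterior variance explained by $\eta$. It then decays on the time scale $n$.

To our knowledge, no scaling limit was previously known for a Gibbs sampler with function-valued hyperparameters. Kamatani [16, 17] studied the degeneracy of data augmentation for finite-dimensional parameters, including a diffusion limit in a mixture model. Ascolani, Roberts and Zanella [3] compared Metropolis-within-Gibbs with exact Gibbs sampling through conductance bounds. Function-space diffusion limits are known for Metropolis algorithms with shrinking steps [19], and Dirichlet forms were used for such limits in [22].

Our compactness estimate uses the covariance bound of the two-scale method [13], which has recently been applied to spectral gaps of auxiliary-variable samplers [23, 24]. Our metric has the form of the Whittle information for locally stationary processes [10]. Two further steps identify the limit. One is an integration by parts across a Metropolis move (Lemma 4.3). The other builds asymptotically efficient statistics from differences of optimal values (Lemma 4.4). It is a statistical version of the Hopf–Lax regularization used in [2].

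Sections 2 and 3 define the model and the sampler. Section 4 contains the main theorem, Sections 5 and 6 treat two examples, and Section 7 discusses limitations. Technical proofs are in Appendix A.

## 2. Hierarchical Bayesian inverse problems

We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. Positive constants $c,C$ do not depend on $n$ or on the hyperparameters. All estimates are for sufficiently large $n$.

### 2.1. Prior modelling

The hyperparameters are $\theta=(\eta,\gamma,\lambda)$. The sequences $\eta=(\eta_j)$ and $\gamma=(\gamma_k)$ enter the prior and may be finite or infinite. The scalar $\lambda$ enters the likelihood. We write $\partial_j=\partial/\partial\eta_j$.

**Definition 2.1 (hyper-prior).** Under $p_0(d\theta)$ all coordinates are independent. Each $\eta_j$ has a positive, $C^1$, log-concave density $p_j$ on a compact interval of length $\ell_j$. Each $\gamma_k$ has a log-concave density on a compact interval of length $\ell_k'$. The law of $\lambda$ is supported in a compact interval. The product of these intervals is the compact space $\Theta$.

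The prior $p_0^n(du|\theta)$ is a centred Gaussian on $\mathbb R^n$. A fixed prior mean can be absorbed into the forward model. We write the precision matrix as $R_n^\top W_n(\theta)R_n$, where $R_n$ is a fixed invertible matrix and $W_n$ does not depend on $\lambda$. Thus
$$x:=R_nu\sim\mathcal N\big(0,W_n(\theta)^{-1}\big).$$

**Assumption 2.2.**

1. We have $cI\le W_n\le CI$. The map $W_n$ is continuous on $\Theta$ and $C^1$ in each coordinate. For each $j$, the family $(\partial_jW_n)_n$ is equicontinuous on $\Theta$ in the spectral norm. There are numbers $b_j\ge1$ and $b_k'$ such that
$$\|\partial_jW_n\|\le b_j,\qquad \|\partial_{\gamma_k}W_n\|_F\le b_k',\qquad \sum_j\ell_jb_j+\sum_k\ell_k'b_k'<\infty .$$
2. There are bounded real functions $w(\eta)$ and $w_j(\eta)$ on a probability space $\mathcal Z$, called the *symbols* of $W_n(\theta)$ and $\partial_jW_n(\theta)$, with $c\le w\le C$. For every finite product of these matrices, $n^{-1}$ times the trace converges to the integral of the product of the symbols. The factors may have different $\theta$ and $j$.
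3. The map $w$ is continuous into $L^\infty(\mathcal Z)$, and each $w_j$ is continuous into $L^2(\mathcal Z)$. With $w'(\eta)V=\sum_jV_jw_j(\eta)$ for $V\in\ell^2$,
$$c|V|\le\|w'(\eta)V\|_2\le C|V|,\qquad c|\eta'-\eta|\le\|w(\eta')-w(\eta)\|_2\le C|\eta'-\eta|,$$
and $\|w(\eta')-w(\eta)-w'(\eta)(\eta'-\eta)\|_2=o(|\eta'-\eta|)$ as $\eta'\to\eta$.

In words, $\eta$ parametrizes the symbol and $\gamma$ contributes only lower-order terms. Sections 5 and 6 verify the assumption for SPDE priors.

The *score* of $\eta_j$ and the *information per node* $G(\eta):\ell^2\to\ell^2$ are
$$S_j=\tfrac12\operatorname{tr}(W_n^{-1}\partial_jW_n)-\tfrac12x^\top(\partial_jW_n)x,\qquad \langle V,G(\eta)V\rangle=\frac12\int_{\mathcal Z}\Big(\frac{w'(\eta)V}{w(\eta)}\Big)^2. \tag{2.1}$$
We have $cI\le G\le CI$. Expectation and variance under $p_0^n(\cdot|\theta)$ are denoted by $\mathbb E_\theta$ and $\operatorname{Var}_\theta$. The moment formulas for Gaussian quadratic forms give $\mathbb E_\theta S_j^4\le Cb_j^4n^2$.

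### 2.2. Likelihood and posterior

We identify $\mathbb R^n$ with a subspace $X_n$ of a separable Banach space $X$. We say that $f_n\to f$ *continuously* if $f$ is continuous and $f_n(z_n)\to f(z)$ whenever $z_n\to z$ along a subsequence. The function-valued components of $z_n$ are taken in $X_n$.

**Assumption 2.3.** If $\theta_n\to\theta$, then $p_0^n(\cdot|\theta_n)$ converges weakly on $X$ to a measure $p_0(\cdot|\theta)$. The likelihoods satisfy $0<\mathcal L_n(u,\lambda)\le C$ and converge continuously to a positive function $\mathcal L$.

The likelihood condition covers finitely many Gaussian observations, or Poisson observations with positive means, of a continuously convergent forward model. The joint posterior is
$$\pi_n(d\theta,du)=Z_n^{-1}\mathcal L_n(u,\lambda)\,p_0^n(du|\theta)\,p_0(d\theta).$$
We write $\pi$ for its continuum counterpart, $Z$ for the limit of $Z_n$, and $\mu$ for the $\eta$-marginal of $\pi$.

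The prior covariances at different $\theta$ are uniformly comparable. Anderson's inequality and Fernique's theorem [7] therefore show that the priors are tight uniformly in $n$ and $\theta$. They also give, for every matrix $M$ and $p\ge1$,
$$\mathbb E_\theta\|R_n^{-1}Mx\|_X^p\le C_p\|M\|^p . \tag{2.2}$$
The marginal likelihood $\mathbb E_\theta\mathcal L_n$ converges uniformly on $\Theta$ to a positive function. Hence the $\theta$-marginals of $\pi_n$ have densities with respect to $p_0$ that lie in $[c,C]$ and converge uniformly.

## 3. The Metropolis-within-Gibbs sampler

### 3.1. The sampler

We use the scan order of [4].

**Algorithm 1 (one sweep).**

1. Update $u$ given $\theta$ with a kernel $Q$.
2. Draw $(\eta,\lambda)$ from its conditional posterior given $(u,\gamma)$.
3. Update $\gamma$ given $(u,\eta,\lambda)$ with a kernel $T$.

The transition operator on $L^2(\pi_n)$ is $P_n=Q\Pi T$, where $\Pi=\mathbb E_{\pi_n}[\,\cdot\,|u,\gamma]$. In general it is not self-adjoint.

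Fix $\rho\in[0,1)$ and put $\sigma^2=1-\rho^2$. Let $O_\theta(u,\cdot)$ be the law of $\rho u+\sigma v$, where $v$ is drawn from the prior given $\theta$.

**Assumption 3.1.** The kernels $Q$ and $T$ are reversible for their conditional posteriors and positive semidefinite. Their spectral gaps are bounded below uniformly in $n$ and in the conditioning variables. Moreover,
$$Q_\theta(u,du')=q_n(\theta,u,u')\,O_\theta(u,du')+\Big(1-\int q_n\,dO_\theta\Big)\delta_u(du'),$$
where $q_n$ converges continuously to a positive function $q$.

The acceptance probability in the continuum model is
$$a(\eta)=\mathbb E_\pi\Big[\int q(\theta,u,u')\,O_\theta(u,du')\,\Big|\,\eta\Big].$$
Fatou's lemma gives $a\le1$. Tightness and the positivity of $\mathcal Lq$ give $a\ge c$.

### 3.2. RTO and pCN updates

Consider an independence proposal whose density $r_n(\theta,u)$ with respect to the prior converges continuously to a positive limit. Suppose that the weights $\mathcal L_n/r_n$ are uniformly bounded. One Metropolis step then has $\rho=0$ and
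$$q_n=\min\{r_n(u'),\ r_n(u)\mathcal L_n(u')/\mathcal L_n(u)\}.$$
This step is positive semidefinite because $\min(s,t)$ is a positive definite kernel. It has a uniform gap because it dominates a fixed multiple of its target.

Any fixed number $N_{\rm sub}$ of such steps also satisfies the conditions on $Q$. Indeed, the bounds $q_n\le r_n(u')$ and $q_n\le Cr_n(u)/\mathcal L_n(u)$ make the integrands in the composed kernel bounded along convergent sequences of endpoints. Continuous convergence therefore passes to the composition. Exact conditional sampling is the case $r_n\propto\mathcal L_n$, for which $a=1$.

For RTO, take a forward model $F$, data $y\in\mathbb R^m$, noise covariance $\Gamma$ and prior covariance $\Sigma$. Let $F_*'$ be the Jacobian at the reference point and put $\Gamma_*=\Gamma+F_*'\Sigma F_*'^\top$. When the RTO map is a diffeomorphism, the weight in [5] can be written as
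$$\frac{\mathcal L_n}{r_n}=\frac{(2\pi)^{-m/2}\det(\Gamma_*)^{1/2}}{|\det(\Gamma+F'(u)\Sigma F_*'^\top)|}\exp\Big(-\tfrac12\big|\Gamma_*^{-1/2}(F(u)-y-F_*'u)\big|^2\Big).$$
The conditions hold if the vectors and $m\times m$ matrices in this formula converge continuously and the denominator stays away from zero. Bounded weights can also be enforced, for Gaussian or Poisson data, by mixing the proposal with the prior in a fixed proportion.

For pCN we have $q_n=\min\{1,\mathcal L_n(u')/\mathcal L_n(u)\}$, and the kernel is again positive semidefinite. If $\mathcal L_n\ge c$, comparison with $O_\theta$ gives a uniform gap. See [14] for gaps under weaker conditions.

## 4. Dimension scalability

### 4.1. The limiting diffusion

Let $\mathcal W$ be the space of $f\in L^2(\mu)$ with weak partial derivatives satisfying $\int|\nabla f|^2d\mu<\infty$. On it define the closed form
$$\mathcal E(f,h)=(1-\rho^2)\int a(\eta)\,\big\langle\nabla f,G(\eta)^{-1}\nabla h\big\rangle\,\mu(d\eta), \tag{4.1}$$
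and let $\mathcal A\ge0$ be the associated self-adjoint operator. For finitely many $\eta_j$, the operator $-\mathcal A$ generates the reflected Langevin diffusion with invariant law $\mu$ and mobility $(1-\rho^2)aG^{-1}$.

A log-concave density on an interval of length $\ell$ has Poincaré constant at most $\ell^2$ [18]. The Efron–Stein inequality therefore gives
$$\big\|f-\mathbb E_{p_0}[f|\eta_1,\dots,\eta_J]\big\|_{L^2(p_0)}^2\le\sum_{j>J}\ell_j^2\|\partial_jf\|_{L^2(p_0)}^2,\qquad J\ge0. \tag{4.2}$$
With Rellich's theorem, this shows that $\mathcal W$ embeds compactly in $L^2(\mu)$. Hence $\mathcal A$ has compact resolvent, its kernel consists of the constants, and it has a smallest positive eigenvalue $\omega$. The conditional expectations in (4.2) converge to $f$ in $\mathcal W$, so smooth functions of finitely many coordinates are dense in $\mathcal W$.

Let $E_n=\mathbb E_{\pi_n}[\,\cdot\,|\eta]$. For the stationary chain, let $\mathrm{ACF}_n(f,k)$ be the autocorrelation of $f$ at lag $k$. The integrated autocorrelation time is $\mathrm{IACT}_n(f)=1+2\sum_{k\ge1}\mathrm{ACF}_n(f,k)$.

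**Theorem 4.1.** *Take the hyper-prior of Definition 2.1, and let Assumptions 2.2, 2.3 and 3.1 hold.*

*(a) For every $\tau>0$,*
$$\big\|P_n^{\lfloor n\tau\rfloor}-e^{-\tau\mathcal A}E_n\big\|_{L^2(\pi_n)\to L^2(\pi_n)}\to0 .$$

*(b) The norm of $P_n^{\lfloor n\tau\rfloor}$ on mean-zero functions tends to $e^{-\omega\tau}$. The number of sweeps needed to reduce this norm to $e^{-1}$ is therefore $(1+o(1))\,n/\omega$.*

*(c) Let $f(\theta,u)$ be continuous, of at most polynomial growth in $\|u\|_X$, and not $\pi$-almost surely constant. Put $\bar f=\mathbb E_\pi[f|\eta]-\mathbb E_\pi f$. If $k_n\to\infty$ and $k_n/n\to\tau\in[0,\infty)$, then*
$$\mathrm{ACF}_n(f,k_n)\to\frac{\langle\bar f,e^{-\tau\mathcal A}\bar f\rangle_\mu}{\operatorname{Var}_\pi f}.$$
*Moreover,*
$$\frac{\mathrm{IACT}_n(f)}n\to\frac{2\langle\bar f,\mathcal A^{-1}\bar f\rangle_\mu}{\operatorname{Var}_\pi f}. \tag{4.3}$$

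The limit in (4.3) is positive unless $\mathbb E_\pi[f|\eta]$ is constant. If $a$ is constant, the leading constants in (b) and (4.3) are those of exact Gibbs sampling divided by $(1-\rho^2)a$. The choice of $T$ does not affect them.

### 4.2. Three lemmas

Norms and inner products of functions are now those of $L^2(\pi_n)$. For $h\in L^2(\mu)$, we write $g_n\to h$ if $\|g_n-h\|\to0$. Put
$$\mathcal D_Q(g,h)=\langle g,(I-Q)h\rangle,\qquad \mathcal D(g)=\mathcal D_Q(g,g)+\langle g,(I-\Pi)g\rangle+\langle g,(I-T)g\rangle .$$
The first lemma says that a slowly varying function is close to a regular function of $\eta$.

**Lemma 4.2.** *For every $g\in L^2(\pi_n)$ we have $\|g-E_ng\|^2\le C\mathcal D(g)$. If $\|g_n\|^2+n\mathcal D(g_n)$ is bounded, then a subsequence of $(g_n)$ converges to some $h\in\mathcal W$.*

*Proof.* See Appendix A.1.

The second lemma computes the effect of the Metropolis step.

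**Lemma 4.3.** *Let $h_n$ be bounded functions of $(u,\gamma)$ with $n\mathcal D_Q(h_n,h_n)\le C$ and $h_n\to h\in\mathcal W$. For every $j$ and every bounded measurable $\psi(\eta)$,*
$$\mathcal D_Q(h_n,\psi S_j)\to\sigma^2\int a\,\psi\,\partial_jh\,d\mu .$$

*Proof.* See Appendix A.2.

The third lemma supplies test functions that depend on $u$ alone. Fix a value $\gamma^\circ$ of $\gamma$, and let $\varphi$ be a smooth function of finitely many $\eta_j$. Define
$$\Lambda_n(\eta')=\frac{x^\top W_n(\eta',\gamma^\circ)x-\log\det W_n(\eta',\gamma^\circ)}{2n},\qquad \varphi_n^\varepsilon(u)=\frac{\min(\Lambda_n+\varepsilon\varphi)-\min\Lambda_n}{\varepsilon}.$$
Both minima run over the whole range of $\eta'$.

**Lemma 4.4.** *Let $V(\eta)=G(\eta)^{-1}\nabla\varphi(\eta)$ and $e_n=\varphi_n^\varepsilon-n^{-1}\sum_{j\le J}V_jS_j$. Then $\limsup_n\|\varphi_n^\varepsilon-\varphi\|\le C\varepsilon$, and*
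$$\limsup_{\varepsilon\to0}\ \limsup_{n\to\infty}\ n\int\operatorname{Var}_\theta(e_n)\,p_0(d\theta)\le C\int\sum_{j>J}V_j^2\,dp_0 ,$$
*where $C$ does not depend on $J$.*

*Proof.* See Appendix A.3.

### 4.3. Proof of Theorem 4.1

*Step 1: dissipation.* A positive semidefinite contraction $B$ satisfies
$$\|g-Bg\|^2\le\langle g,(I-B)g\rangle\le\|g\|^2-\|Bg\|^2 .$$
Apply this to the three factors of $P_n$ in turn. The right-hand sides add up to $\Delta(g)=\|g\|^2-\|P_ng\|^2$. Since $\langle g,(I-B)g\rangle^{1/2}$ is a seminorm bounded by $\|g\|$, the triangle inequality gives
$$\|g-P_ng\|^2\le3\Delta(g),\qquad \mathcal D(g)\le9\Delta(g)\le18\langle g,(I-P_n)g\rangle . \tag{4.4}$$
The same bounds hold for $P_n^*=T\Pi Q$.

The sequence $\|(I-P_n)P_n^kg\|^2$ is nonincreasing in $k$, and by (4.4) its sum is at most $3\|g\|^2$. Hence
$$\mathcal D(P_n^kg)\le C(k+1)^{-1/2}\|g\|^2. \tag{4.5}$$

*Step 2: resolvents.* Let $f(\eta)$ be bounded, and let $g_n$ solve
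$$g_n+n(I-P_n)g_n=f. \tag{4.6}$$
The solution is a convex combination of the functions $P_n^kf$, so it is uniformly bounded. Pairing (4.6) with $g_n$ and using (4.4) gives $n\mathcal D(g_n)\le C$. By Lemma 4.2, every subsequence has a further subsequence along which $g_n\to h\in\mathcal W$.

The function $h_n=\Pi Tg_n$ depends only on $(u,\gamma)$, and $\|h_n-g_n\|^2\le C/n$. It therefore meets the hypotheses of Lemma 4.3. Both $\Pi$ and $T$ fix $\varphi_n^\varepsilon$, so pairing (4.6) with this function gives
$$\langle f-g_n,\varphi_n^\varepsilon\rangle=n\mathcal D_Q(h_n,\varphi_n^\varepsilon)=\sum_{j\le J}\mathcal D_Q(h_n,V_jS_j)+n\mathcal D_Q(h_n,e_n).$$
Subtracting a function of $\theta$ from an argument does not change $\mathcal D_Q$. Since $\mathcal L_n/Z_n\le C$, the Cauchy–Schwarz inequality gives
$$|n\mathcal D_Q(h_n,e_n)|^2\le Cn\|e_n-\mathbb E_\theta e_n\|^2\le Cn\int\operatorname{Var}_\theta(e_n)\,dp_0 .$$

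Let $n\to\infty$, then $\varepsilon\to0$, then $J\to\infty$. Lemmas 4.3 and 4.4 yield $\langle f-h,\varphi\rangle_\mu=\mathcal E(h,\varphi)$. The functions $\varphi$ are dense in $\mathcal W$, so $h=(I+\mathcal A)^{-1}f$. In particular, the whole sequence converges.

The solutions $g_n^*$ of (4.6) with $P_n^*$ in place of $P_n$ are precompact for the same reason. For bounded $\tilde f(\eta)$, duality and the preceding result give $\langle g_n^*,\tilde f\rangle\to\langle f,(I+\mathcal A)^{-1}\tilde f\rangle_\mu$. Thus $g_n^*\to(I+\mathcal A)^{-1}f$ as well.

*Step 3: semigroups.* We use the Trotter–Kurtz theorem [11, Chapter 1, Theorem 6.5]. It applies to contractions $P_n$ on Banach spaces into which the limit space is mapped by uniformly bounded linear maps. Its hypothesis is that each $h$ in a core of $\mathcal A$ has approximants $g_n\to h$ with $n(I-P_n)g_n\to\mathcal Ah$. Its conclusion is that $P_n^{\lfloor n\tau\rfloor}h\to e^{-\tau\mathcal A}h$ for every $h$, uniformly for bounded $\tau$.

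Step 2 verifies the hypothesis on the core $(I+\mathcal A)^{-1}L^\infty(\mu)$. Therefore, if $k_n/n\to\tau\ge0$ and $g_n\to h$,
$$P_n^{k_n}g_n\to e^{-\tau\mathcal A}h,\qquad (P_n^*)^{k_n}g_n\to e^{-\tau\mathcal A}h . \tag{4.7}$$

*Step 4: parts (a) and (b).* Let $\|f_n\|\le1$ and $k_n=\lfloor n\tau\rfloor$ with $\tau>0$. Since $\sum_i\Delta(P_n^if_n)\le1$, some $i_n\le k_n$ satisfies $\mathcal D(P_n^{i_n}f_n)\le C/n$. From any subsequence we can select a further one along which $P_n^{i_n}f_n$ converges, $i_n/n$ converges, and $E_nf_n$ converges weakly in $L^2(\mu)$ to some $f_\infty$.

By (4.7), $P_n^{k_n}f_n$ then converges to an element of $L^2(\mu)$. For every $h\in L^2(\mu)$,
$$\langle P_n^{k_n}f_n,h\rangle=\langle f_n,(P_n^*)^{k_n}h\rangle\to\langle f_\infty,e^{-\tau\mathcal A}h\rangle_\mu ,$$
so this element is $e^{-\tau\mathcal A}f_\infty$. Because $e^{-\tau\mathcal A}$ is compact, $e^{-\tau\mathcal A}E_nf_n$ has the same limit. This proves (a). Part (b) follows because the density of the $\eta$-marginal of $\pi_n$ with respect to $\mu$ tends uniformly to one.

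*Step 5: part (c).* Put $f_n=f-\mathbb E_{\pi_n}f$. Assumption 2.3 and (2.2) give $\|f_n\|^2\to\operatorname{Var}_\pi f$ and $E_nf_n\to\bar f$. Write
$$\langle f_n,P_n^{k_n}f_n\rangle=\langle f_n,(I-E_n)P_n^{k_n}f_n\rangle+\langle(P_n^*)^{k_n}E_nf_n,f_n\rangle .$$
The first term is $O(k_n^{-1/4})$ by Lemma 4.2 and (4.5). The second tends to $\langle\bar f,e^{-\tau\mathcal A}\bar f\rangle_\mu$ by (4.7).

Finally, (b) gives $|\mathrm{ACF}_n(f,k)|\le e^{-\omega\lfloor k/n\rfloor/2}$ for large $n$. Dominated convergence in the variable $\tau=k/n$ proves (4.3). ∎

## 5. Example 1: RTO-within-Gibbs with a stationary prior

The prior in [4] uses a lumped mass matrix $\bar{\mathbf M}$ and a stiffness matrix $\mathbf K$. With $\mathbf A=\bar{\mathbf M}^{-1/2}\mathbf K\bar{\mathbf M}^{-1/2}$, its precision matrix is
$$\delta\,\bar{\mathbf M}^{1/2}(\gamma I+\mathbf A)^\beta\bar{\mathbf M}^{1/2},$$
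where $\beta=1$ in dimension $d=1$ and $\beta=2$ for $d=2,3$. We keep the Beta hyper-prior for $\gamma$ used in [4], and we truncate the Gamma hyper-priors for $\delta$ and $\lambda$ to compact subintervals of $(0,\infty)$. We suppose that the ordered eigenvalues of $\mathbf A$ satisfy $1+\kappa_i\ge ci^{2/d}$, as they do on quasi-uniform meshes.

Take $\eta=\log\delta$ and $R_n=(I+\mathbf A)^{\beta/2}\bar{\mathbf M}^{1/2}$. Then
$$W_n=e^\eta(\gamma I+\mathbf A)^\beta(I+\mathbf A)^{-\beta}.$$
Both $\|\partial_\gamma W_n\|_F^2$ and $\|W_n-e^\eta I\|_F^2$ are at most $C\sum_ii^{-4/d}<\infty$. Thus Assumption 2.2 holds with $w=e^\eta$ and $G=1/2$.

**Corollary 5.1.** *For this prior, let Assumptions 2.3 and 3.1 hold with $\rho=0$, and let $f$ be as in Theorem 4.1(c). If $k_n\to\infty$ and $k_n=o(n)$, then*
$$\mathrm{ACF}_n(f,k_n)\to\frac{\operatorname{Var}_\pi(\mathbb E_\pi[f|\delta])}{\operatorname{Var}_\pi f}.$$
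*Writing $\mu$ also for the posterior density of $\eta$, we have*
$$\frac{\mathrm{IACT}_n(f)}n\to\frac1{\operatorname{Var}_\pi f}\int\frac{\big(\int_{\eta'\le\eta}\bar f\,d\mu\big)^2}{a(\eta)\mu(\eta)}\,d\eta .$$

*Proof.* The first claim is the case $\tau=0$ of Theorem 4.1(c). For the second, the solution of $\mathcal Ah=\bar f$ satisfies $2a\mu h'=-\int_{\eta'\le\eta}\bar f\,d\mu$, and $\langle\bar f,h\rangle_\mu=\mathcal E(h,h)$. ∎

With $f=\gamma$, this is the shape reported in [4]. The initial drop is the equilibration of $\gamma$ given $\delta$. The slow tail comes from the dependence of $\mathbb E_\pi[\gamma|\delta]$ on $\delta$.

This mechanism is present for each $d\le3$. For example, take a domain of unit volume with natural boundary conditions. Observe the spatial mean of $u$ with Gaussian noise of known precision $\lambda$, and let $y=0$. The marginal likelihood is proportional to $(\lambda^{-1}+e^{-\eta}\gamma^{-\beta})^{-1/2}$. Its logarithmic derivative in $\eta$ is strictly decreasing in $\gamma$. Hence $\mathbb E_\pi[\gamma|\eta]$ is strictly decreasing, and $\mathrm{IACT}_n(\gamma)$ grows linearly.

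The corollary also applies to $\lambda$ and to continuous functionals of $u$, whose IACTs appeared constant in [4]. Under our assumptions these IACTs eventually grow linearly too, unless the conditional mean given $\delta$ is constant.

Finally, $N_{\rm sub}$ acts only through $a$. Raising a constant acceptance probability from $0.49$ to $1$, roughly the change reported in [4], about halves the leading constants. We have not rerun those experiments or verified Assumption 3.1 for their RTO proposals.

## 6. Example 2: unknown amplitude, anisotropy and correlation fields

On the torus $\mathbb T^d$ with $d\le3$, consider the non-stationary prior
$$\big(\gamma(s)-\nabla\cdot H(s)\nabla\big)u=e^{-t(s)/2}\,\dot{\mathcal B},$$
where $\dot{\mathcal B}$ is white noise (compare [12, 21]). We normalize $\operatorname{tr}H=d$ and expand
$$(t,H)=(0,I)+\sum_j\eta_j\Phi_j,\qquad \gamma(s)=\sum_k\gamma_k\phi_k(s).$$
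The $\Phi_j$ are $L^2$-orthonormal $C^1$ functions whose values are pairs of a scalar and a trace-free symmetric matrix. The $\phi_k$ are continuous. We require $H\ge cI$ and $\gamma(s)\ge c$ throughout $\Theta$, and
$$\sum_j\max|\eta_j|\,\|\Phi_j\|_{C^1}+\sum_k\max|\gamma_k|\,\|\phi_k\|_\infty<\infty .$$

Use a periodic grid with $n=N^d$ nodes and forward difference quotients $D_1,\dots,D_d$. Functions act as diagonal matrices. The discrete prior is defined by
$$e^{t/2}Bu=\sqrt n\,\zeta,\qquad B=\gamma+\sum_{k,l}D_k^\top H_{kl}D_l,\qquad\zeta\sim\mathcal N(0,I_n).$$
Multilinear interpolation embeds it in $X=C(\mathbb T^d)$.

**Proposition 6.1.** *This prior satisfies Assumption 2.2 and the prior condition in Assumption 2.3. With $z(\xi)=(e^{i\xi_k}-1)_{k\le d}$ and $(\dot t,\dot H)=\sum_jV_j\Phi_j$,*
$$\langle V,GV\rangle=\frac12\int_{\mathbb T^d}\int_{[-\pi,\pi]^d}\Big(\dot t(s)+2\,\frac{z^*\dot H(s)z}{z^*H(s)z}\Big)^2\frac{d\xi}{(2\pi)^d}\,ds .$$

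*Proof.* See Appendix A.4.

Theorem 4.1 thus applies for any likelihood and updates that satisfy Assumptions 2.3 and 3.1. The amplitude and anisotropy fields relax in a number of sweeps proportional to $n$, although they have infinitely many coefficients. The entire field $\gamma(s)$ is fast.

If $H$ is known, then $G=\frac12I$, so the noise in the limiting diffusion is white on the span of the $\Phi_j$. If $H$ is unknown, the metric involves the symbol of the difference scheme at all grid frequencies.

## 7. Discussion

Formula (4.1) separates the influences on the sampler. The prior and its discretization determine $G$. The data and the forward model enter through $\mu$ and $a$. The update of $u$ contributes the factor $(1-\rho^2)a\le1$, so a better proposal can improve the constant but cannot remove the factor $n$.

The pseudo-marginal sampler of [4] does avoid this factor. With bounded weights and the hyper-prior as proposal, it is an independence sampler with uniformly bounded weights, so its gap is bounded below uniformly in $n$.

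Our result has four main limitations. The data are fixed, so the constants are not uniform as the noise vanishes. Compactness of $\Theta$ excludes untruncated Gamma and Gaussian hyper-priors. The draw of $\eta$ is exact; it needs no forward solves, but for a field it is an idealization. Finally, the convergence is in $L^2$, and it does not bound the burn-in from an arbitrary starting point.

## Appendix A. Proofs for Sections 4 and 6

### A.1. Proof of Lemma 4.2

By density it suffices to prove the estimates for bounded $g$. Fix a compact set $K\subset X$ with $p_0^n(K|\theta)\ge\frac12$ for all $n$ and $\theta$. For large $n$ we have $\mathcal L_n\ge c$ on $K\cap X_n$. Let $\mathbb E_K$, $\operatorname{Var}_K$ and $\operatorname{Cov}_K$ refer to $p_0^n(\cdot|\theta)$ conditioned on $K$.

Put $\hat g=\mathbb E_{\pi_n}[g|\theta]$. The gap of $Q$ gives
$$\int\mathbb E_K(g-\hat g)^2\,dp_0\le C\|g-\hat g\|^2\le C\mathcal D_Q(g,g).$$
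Consequently
$$\int\operatorname{Var}_K(g)\,dp_0+\|g-\mathbb E_Kg\|^2\le C\mathcal D_Q(g,g). \tag{A.1}$$

Let $g_1=\Pi g$ and $g_2=\mathbb E_{\pi_n}[g|u,\eta,\lambda]$. Using the gap of $T$, we have $\|g-g_i\|^2\le C\mathcal D(g)$, and so $\mathcal D_Q(g_i,g_i)\le C\mathcal D(g)$. By (A.1), the functions $F_i(\theta)=\mathbb E_Kg_i$ satisfy $\|g-F_i\|^2\le C\mathcal D(g)$.

Since $g_1$ does not depend on $\eta$, we have $\partial_jF_1=\operatorname{Cov}_K(g_1,S_j)$. Also
$$\operatorname{Var}_K\Big(\sum_{j\le J}V_jS_j\Big)\le C\Big\|\sum_{j\le J}V_j\partial_jW_n\Big\|_F^2 .$$
By Assumption 2.2, the squared Frobenius norm divided by $n$ converges to $\|w'(\eta)V\|_2^2$. For fixed $J$, equicontinuity makes this convergence uniform in $\theta$ and $|V|\le1$. The Cauchy–Schwarz inequality and (A.1) now give
$$\|\partial_jF_1\|^2\le Cb_j^2\,n\mathcal D(g),\qquad \sum_{j\le J}\|\partial_jF_1\|^2\le Cn\mathcal D(g)\quad\text{for }n\ge n(J), \tag{A.2}$$
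with $C$ independent of $j$ and $J$.

Since $g_2$ does not depend on $\gamma$, the same argument with the score of $\gamma_k$ gives $\|\partial_{\gamma_k}F_2\|^2\le Cb_k'^2\mathcal D(g)$. Let $F_i^\circ$ be the average of $F_i$ over the hyper-prior of $\gamma$. The analogue of (4.2) for $\gamma$ gives $\|F_2-F_2^\circ\|^2\le C\mathcal D(g)$. Moreover $\|F_1^\circ-F_2^\circ\|\le C\|F_1-F_2\|$. Therefore
$$\|g-F_1^\circ\|^2\le C\mathcal D(g).$$
Neither $g_1$ nor the prior depends on $\lambda$, so $F_1^\circ$ is a function of $\eta$ alone. This proves the first claim.

For the second claim, $F_1^\circ$ also satisfies (A.2). By (4.2), its squared distance from its conditional expectation given $\eta_1,\dots,\eta_J$ is at most $C\sum_{j>J}\ell_j^2b_j^2$, uniformly in $n$. For each $J$, these conditional expectations are precompact by Rellich's theorem. Hence a subsequence converges in $L^2(\mu)$ to some $h$. Weak lower semicontinuity in the second bound of (A.2) gives $\sum_{j\le J}\|\partial_jh\|_{L^2(\mu)}^2\le C$ for every $J$. Thus $h\in\mathcal W$. ∎

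### A.2. Proof of Lemma 4.3

Fix $j$ and write $S=S_j$. Constants may depend on $j$. In this proof, $\mathbb E$ refers to
$$\theta\sim p_0,\qquad u,v\sim p_0^n(\cdot|\theta)\ \text{independently},\qquad u'=\rho u+\sigma v,$$
and $\mathbb E_\infty$ refers to the continuum version. A prime on a function means evaluation at $u'$.

This law is symmetric in $u$ and $u'$. By reversibility, so is $m_n=\mathcal L_n(u,\lambda)q_n/Z_n$, almost everywhere. We have
$$\mathcal D_Q(g,h)=\tfrac12\mathbb E\big[m_n(g-g')(h-h')\big],\qquad \mathbb E[m_n|\theta,u]\le C. \tag{A.3}$$
The functions $m_n$ converge continuously to $m_\infty=\mathcal Lq/Z>0$.

*Step 1: product weights.* Let $\chi_1,\chi_2$ be bounded Lipschitz functions on $X$, and put $\chi=\chi_1(u)\chi_2(u')$. Suppose that, for large $n$, we have $m_n\ge c$ where $\chi\ne0$, and $\mathcal L_n\ge c$ where $\chi_1\neq0$ or $\chi_2\neq0$. We claim that for every $\psi\in L^2(p_0)$,
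$$\mathbb E\big[\psi\chi(h_n-h_n')(S-S')\big]\to2\sigma^2\,\mathbb E_\infty[\psi\chi\,\partial_jh]. \tag{A.4}$$
By (A.3), the Cauchy–Schwarz inequality and $\mathbb E_\theta S^2\le Cn$, the left side is bounded by $C\|\psi\|_{L^2(p_0)}$. We may therefore assume that $\psi$ is smooth, depends on finitely many coordinates, and vanishes near the endpoints of the range of $\eta_j$. Write $\partial^\dagger\psi=p_j^{-1}\partial_j(p_j\psi)$.

The pair $(u,u')$ has score $\hat S=S(u)+S(v)$. Since $h_n$ does not depend on $\eta_j$, integration by parts at fixed $(u,u')$ gives
$$\mathbb E\big[h_n\chi(\psi\hat S+\partial^\dagger\psi)\big]=0 .$$
Put $\tilde x=R_nv$. Expanding the quadratic form in (2.1) gives
$$S-S'=\sigma^2\hat S+\Xi,\qquad \Xi=-2\sigma^2S(v)+\rho\sigma\,x^\top(\partial_jW_n)\tilde x .$$
Therefore
$$\mathbb E[h_n\psi\chi(S-S')]=\mathbb E[h_nY_n],\qquad Y_n=\mathbb E\big[\chi(\psi\Xi-\sigma^2\partial^\dagger\psi)\,\big|\,\theta,u\big].$$

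Although $\Xi$ has size $\sqrt n$, the functions $Y_n$ are bounded in mean square. To see this, treat the two terms of $\Xi$ separately.

* The quantity $\mathbb E[\chi_2(u')S(v)|\theta,u]$ is the $\eta_j$-derivative, at fixed $u$, of the mean of $\chi_2(\rho u+\sigma R_n^{-1}W_n^{-1/2}\zeta)$ over $\zeta\sim\mathcal N(0,I)$. It is bounded by the Lipschitz property, (2.2), and $\|\partial_jW_n^{-1/2}\|\le C$.
* Gaussian integration by parts in $\tilde x$ bounds $|\mathbb E[\chi_2(u')\,x^\top(\partial_jW_n)\tilde x\,|\theta,u]|$ by $C\|R_n^{-1}W_n^{-1}(\partial_jW_n)x\|_X$. This is bounded in mean square by (2.2).

The function $Y_n$ vanishes unless $\chi_1(u)\ne0$, and there $\mathcal L_n\ge c$. Hence $\mathbb E[(h_n-h)Y_n]\to0$.

Let $\beta_n(\theta)=\mathbb E[\chi|\theta]$, so that $\partial_j\beta_n=\mathbb E[\chi\hat S|\theta]$. Then
$$\mathbb E[Y_n|\theta]=\mathbb E[\psi\chi(S-S')|\theta]-\sigma^2\partial^\dagger(\psi\beta_n).$$
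Multiply by $h$ and integrate the last term by parts. This gives
$$\mathbb E\big[(h_n-h)\psi\chi(S-S')\big]=\sigma^2\,\mathbb E[\psi\beta_n\partial_jh]+o(1).$$
Exchanging the roles of $u$ and $u'$ gives the same right side for $\mathbb E[(h_n'-h)\psi\chi(S'-S)]$. When we add the two identities, the terms containing $h$ on the left cancel. Since $\beta_n\to\mathbb E_\infty[\chi|\theta]$ boundedly, (A.4) follows.

*Step 2: approximation of $m_n$.* Fix $\varepsilon\in(0,\frac12)$ and a compact set $K$ of prior mass at least $1-\varepsilon$ for all $n$ and $\theta$. By continuous convergence and compactness, there is an $r>0$ with the following property for large $n$. If $y,y'\in K$ and $u,u'\in X_n$ lie within distance $r$ of them, then
$$\Big|\frac{m_n(\theta,u,u')}{m_\infty(\theta,y,y')}-1\Big|\le\varepsilon\quad\text{for all }\theta,$$
and $\mathcal L_n$ is bounded below at $u$ and $u'$. We can arrange the same bound for $m_\infty$ in place of $m_n$.

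Choose finitely many points $y_k\in K$ and Lipschitz functions $\chi_k\ge0$ supported in the $r$-balls around them, with $\sum_k\chi_k\le1$ and equality on $K$. Put
$$\tilde m=\sum_{k,l}m_\infty(\theta,y_k,y_l)\chi_k(u)\chi_l(u').$$
If $\iota$ is the indicator of the event $(u,u')\notin K\times K$, then
$$|\tilde m-m_n|\le(2\varepsilon+\iota)\,m_n ,$$
and the same holds for $m_\infty$.

By (A.3) and symmetry, $\mathbb E[m_n\iota]\le C\varepsilon$ and $\mathbb E[m_n(S-S')^4]\le Cn^2$. For the bounded function $\psi$ in the lemma, Hölder's inequality gives
$$\big|\mathbb E[(m_n-\tilde m)\psi(h_n-h_n')(S-S')]\big|\le C\big(n\mathcal D_Q(h_n,h_n)\big)^{1/2}\varepsilon^{1/4}.$$
Step 1 applies to each term of $\tilde m$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain
$$\mathcal D_Q(h_n,\psi S)\to\sigma^2\,\mathbb E_\infty[m_\infty\psi\,\partial_jh].$$
The limit in $\varepsilon$ uses dominated convergence and $\mathbb E_\infty[m_\infty|\eta]\le C$. Finally, $\mathbb E_\infty[m_\infty|\eta]\,p_0(d\eta)=a(\eta)\mu(d\eta)$. ∎

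### A.3. Proof of Lemma 4.4

Fix $\theta$ with every $\eta_j$ in the interior of its interval. This holds $p_0$-almost surely. We work under $p_0^n(\cdot|\theta)$.

*Step 1: the minimizers.* Polynomial approximation on $[c,C]$ extends Assumption 2.2(2) to factors $W_n^{-1}$ and $\log W_n$. Also $\operatorname{Var}_\theta\Lambda_n(\eta')\le C/n$. Hence $\Lambda_n(\eta')$ converges in probability to a constant independent of $\eta'$ plus
$$\mathcal K(\eta')=\frac12\int_{\mathcal Z}\Big(\frac{w(\eta')}{w(\eta)}-1-\log\frac{w(\eta')}{w(\eta)}\Big)\ge c|\eta'-\eta|^2 .$$
The convergence is uniform in $\eta'$, because its range is compact and
$$|\Lambda_n(\eta')-\Lambda_n(\eta'')|\le C(1+|x|^2/n)\sum_jb_j|\eta_j'-\eta_j''| .$$

Let $\mathcal M_\varepsilon$ be the set of minimizers of $\mathcal K+\varepsilon\varphi$. Since $\varphi$ is Lipschitz, all its points lie within $C\varepsilon$ of $\eta$. Let $\hat\eta_0$ and $\hat\eta_\varepsilon$ be measurable minimizers of $\Lambda_n$ and $\Lambda_n+\varepsilon\varphi$. In probability, $\hat\eta_0\to\eta$ and $\operatorname{dist}(\hat\eta_\varepsilon,\mathcal M_\varepsilon)\to0$. The inequalities
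$$\varphi(\hat\eta_\varepsilon)\le\varphi_n^\varepsilon\le\varphi(\hat\eta_0)$$
and bounded convergence prove the first claim.

*Step 2: the variance.* Each minimum defining $\varphi_n^\varepsilon$ is locally Lipschitz in $x$. Where it is differentiable, its gradient is that of the objective at a minimizer. Thus $\nabla_xe_n=n^{-1}M(\hat\eta_\varepsilon,\hat\eta_0)x$ almost everywhere, where
$$M(\eta',\eta'')=\frac{W_n(\eta',\gamma^\circ)-W_n(\eta'',\gamma^\circ)}\varepsilon+\sum_{j\le J}V_j\,\partial_jW_n(\theta).$$
The Gaussian Poincaré inequality gives
$$n\operatorname{Var}_\theta(e_n)\le C\,\mathbb E_\theta\big[n^{-1}|M(\hat\eta_\varepsilon,\hat\eta_0)x|^2\big].$$

As in Step 1, $n^{-1}|M(\eta',\eta'')x|^2$ converges in probability, uniformly in $(\eta',\eta'')$. Its limit is the integral of the squared symbol of $M$ divided by $w(\eta)$. It is also dominated by the uniformly integrable variable $C_{\varepsilon,J}|x|^2/n$. Let $V^J$ be $V$ with the coordinates beyond $J$ set to zero. Then
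$$\limsup_n\,n\operatorname{Var}_\theta(e_n)\le C\sup_{\eta'\in\mathcal M_\varepsilon}\Big\|\frac{w(\eta')-w(\eta)}\varepsilon+w'(\eta)V^J\Big\|_2^2 . \tag{A.5}$$
The right side is bounded uniformly in $\varepsilon$ and $\theta$.

*Step 3: the limit $\varepsilon\to0$.* Write $\eta'=\eta-\varepsilon U$. By Assumption 2.2(3), uniformly over feasible $U$ in a bounded subset of $\ell^2$,
$$\frac{\mathcal K(\eta')+\varepsilon\varphi(\eta')-\varepsilon\varphi(\eta)}{\varepsilon^2}=\tfrac12\langle U-V,G(U-V)\rangle-\tfrac12\langle V,GV\rangle+o(1).$$
Every finitely supported $U$ is feasible for small $\varepsilon$, and such vectors are dense in $\ell^2$. Since $G\ge cI$, the vectors $U$ corresponding to $\mathcal M_\varepsilon$ converge uniformly to $V$.

The right side of (A.5) therefore has upper limit at most $C|V-V^J|^2$. Integrate over $\theta$ and apply the reverse Fatou lemma, first in $n$ and then in $\varepsilon$. The bounds in Step 2 justify both applications. ∎

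### A.4. Proof of Proposition 6.1

Let $\Delta_n=\sum_kD_k^\top D_k$, $B_0=I+\Delta_n$, $R_n=n^{-1/2}B_0$ and $U=BB_0^{-1}$. Then $W_n=U^\top e^tU$.

*Uniform bounds.* The discrete product rule and the identity $\sum_{k,l}|D_kD_lu|^2=|\Delta_nu|^2$ give $|Bu|\le C|B_0u|$. In the other direction, coercivity gives $|u|+|Du|\le C|Bu|$. Summation by parts gives
$$\langle Bu,\Delta_nu\rangle\ge c|\Delta_nu|^2-C(|u|+|Du|)\,|\Delta_nu| .$$
Hence $|B_0u|\le C|Bu|$, and so $cI\le W_n\le CI$.

The matrix $U$ is affine in $(\eta,\gamma)$, with
$$\|\partial_jU\|\le C\|\Phi_j\|_{C^1},\qquad \|\partial_{\gamma_k}U\|_F\le\|\phi_k\|_\infty\|B_0^{-1}\|_F .$$
For $d\le3$, we have $\|B_0^{-1}\|_F^2\le C\sum_{\nu\in\mathbb Z^d}(1+|\nu|^2)^{-2}<\infty$. The product rule now gives all of Assumption 2.2(1).

*Symbols.* We use the argument of Kac, Murdock and Szegő [15]. The product rule gives
$$U=\sum_{k,l}H_{kl}\,D_k^\top D_lB_0^{-1}+U_1,\qquad \|U_1\|\le C,\qquad\|U_1\|_F^2=o(n).$$
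The circulant matrix $D_k^\top D_lB_0^{-1}$ has multiplier $\bar z_kz_l/(N^{-2}+|z|^2)$. This multiplier is bounded, and away from $\xi=0$ it converges uniformly to $\bar z_kz_l/|z|^2$. It can therefore be approximated in mean square on the frequency grid by uniformly bounded trigonometric polynomials.

In a product of bounded matrices, changing one factor by $M$ changes the normalized trace by at most $Cn^{-1/2}\|M\|_F$. We may thus drop $U_1$ and replace the circulants by polynomials in the grid shifts. These commute with continuous diagonal matrices up to $o(1)$ in norm. The normalized trace of a diagonal matrix times a circulant is the product of their averages.

This proves Assumption 2.2(2) on $\mathcal Z=\mathbb T^d\times[-\pi,\pi]^d$ with normalized Lebesgue measure, where
$$w=e^{t(s)}\big(z^*H(s)z/|z|^2\big)^2,\qquad w_j=\partial_jw .$$
Substitution in (2.1) gives the formula for $G$.

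*Nondegeneracy.* Under the constraint $\operatorname{tr}H=d$, the map $(t,H)\mapsto e^{t/2}H$ is a diffeomorphism onto the positive definite cone. The linear map $M\mapsto z^*Mz/|z|^2$ is injective on real symmetric matrices, as one sees by letting $\xi\to0$ along rays. So, for fixed $s$, the map from $(t(s),H(s))$ to $w(s,\cdot)\in L^2(d\xi)$ is a smooth injective immersion. It is bi-Lipschitz on compact sets.

Integration over $s$ and orthonormality of the $\Phi_j$ give the two-sided bounds in Assumption 2.2(3). For an increment $\Psi$ of $(t,H)$, the Taylor remainder is at most $C\|\Psi\|_\infty\|\Psi\|_2$. Summability gives $\|\Psi\|_\infty\to0$ as $\eta'\to\eta$. This proves the remainder estimate and the continuity statements.

*Convergence of the prior.* A Fourier expansion shows that the interpolant of $\sqrt nB_0^{-1}\zeta$ has increment variance at most $C|s-s'|^{1/2}$ and bounded pointwise variance. Covariance comparison gives the same bounds for every $\theta$. Kolmogorov's criterion then gives tightness in $C(\mathbb T^d)$.

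For smooth $f$, the variable $n^{-1}\sum_sf(s)u(s)$ is centred Gaussian with variance $n^{-1}|e^{-t/2}B^{-1}f|^2$. If $\theta_n\to\theta$, the coefficient fields converge uniformly. The interpolants of $B^{-1}f$ are bounded in $H^1$, and every limit point solves the continuum elliptic equation weakly. They therefore converge in $L^2$ to its unique solution. The variances converge, which identifies the weak limit of the priors. ∎
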